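\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\ii}{{\rm i}}
\newcommand{\bin}{{\rm Bin}}
\newcommand{\nb}{{\rm NB}}
\newcommand{\fm}[2]{M_{(#1)}(#2)}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cE}{{\mathcal E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The error of the negative binomial approximation in group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
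\maketitle

\begin{abstract}
\noindent
We consider the number $G$ of non-defective items that the COMP algorithm fails to clear under a Bernoulli test design with parameter $p$. Yu, Daly and Johnson bounded the total variation distance from $G$ to a negative binomial distribution, but their bound does not tend to zero for the usual choice of $p$. We give a closed-form bound valid for all parameters. We then find the asymptotic error of the moment-matched negative binomial, with its constant, assuming that $G$ is overdispersed, that its conditional mean concentrates, and that two design probabilities stay away from one. Under these assumptions the error vanishes if and only if $p^2\,\ep G\to0$, and otherwise no unimodal approximation succeeds. With $k=n^\theta$ defectives among $n$ items, $p=1/k$ and about $cek\log n$ tests, the threshold is $c=1-2\theta$.
\end{abstract}

\section{Introduction to group testing}

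In group testing, which goes back to Dorfman \cite{dorfman}, we look for $k$ defective items among $n$ by testing pools of items. A pool tests positive precisely when it includes a defective; see \cite{survey} for an account of the subject. In a Bernoulli design each item joins each of $T$ pools independently with probability $p$, usually with $p=1/k$. The COMP algorithm clears every item that takes part in a negative test and declares the rest defective. Its only errors are the non-defective items that it fails to clear, which are called \emph{intruding}. Their number $G$ also determines the cost of Aldridge's conservative two-stage algorithm \cite{aldridge}, which retests every uncleared item individually.

Yu, Daly and Johnson \cite{ydj} calculated the falling moments of $G$, and found in simulations that the negative binomial distribution with the same mean and variance fits well. Their main result \cite[Theorem 3.8]{ydj} is a Stein--Chen bound in total variation distance. That bound equals $1.80$ in their running example, and when $p=1/k$ and $k,T\to\infty$ its first term tends to about $0.11$. It also concerns a negative binomial whose parameters differ from the moment-matched ones, and we shall see that this distribution can remain at a fixed distance from $G$.

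Two general results have appeared since. Daly \cite[Theorem 11]{daly} treats negative binomial approximation of mixed binomials. This covers $G$, but when $\mu=\ep G\ge1$ the bound is at least of order $\mu w$, where $w$ is the squared coefficient of variation of the mixing variable. In the sparse regime $\mu w$ diverges for the optimised two-stage algorithm. DeSalvo \cite[Theorem D]{desalvo} bounds the error for Poisson mixtures by a Wasserstein distance between two biased versions of the mixture. Both results are upper bounds, and we know of no earlier determination of the order of the error for $G$.

We make three contributions. The first is an explicit bound for all $n,k,p,T$ (Theorem \ref{thm:finite}), which gives $0.36$ in the example above.

The other two are asymptotic. They assume that $G$ is overdispersed, that $w\to0$, and that the probabilities of a test being negative and of an item intruding stay away from one. Theorem \ref{thm:main} shows that the error of the moment-matched negative binomial has two sources. One is the mismatch in the third moment. The other is an oscillation in the mass function of $G$, caused by the number of negative tests being an integer. The oscillation is invisible in the comparison of falling moments in \cite{ydj}, but it destroys the approximation unless $\mu p^2\to0$. Theorem \ref{thm:opt} then compares other approximations. When the oscillation persists, no unimodal distribution does asymptotically better. When the third moment term dominates and $\mu\to\infty$, we find the smallest error attainable by any negative binomial.

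The tools have precedents. We use the Stein equation of Brown and Phillips \cite{bp} and a bound of Brown and Xia \cite{bx}, and we size-bias the mixing variable as in \cite{daly}. Our inversion formula is a form of Rice's integral \cite{fs}. Periodic terms of a similar origin occur for the number of maxima of a geometric sample \cite{kp}, and the factor $1+4e^{-3/2}$ below is familiar from other two-moment approximations \cite{cv}.

Section \ref{sec:notation} fixes notation and Section \ref{sec:main} states the theorems. Section \ref{sec:impl} applies them to the standard regimes and to two-stage testing, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{Notation and definitions}\label{sec:notation}

\subsection{Group testing setup}

Let $1\le k<n$, $T\ge1$ and $0<p<1$, and write
\[
L=n-k,\qquad q_0=(1-p)^k,\qquad a=-\log(1-p).
\]
As in \cite{abj,ydj}, if $M_0$ counts the negative tests and $Q=(1-p)^{M_0}$, then
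\[
M_0\sim\bin(T,q_0),\qquad G\mid M_0\sim\bin(L,Q).
\]
We write $(y)_s=y(y-1)\cdots(y-s+1)$ and $\fm{s}{Y}=\ep(Y)_s$. The distribution $\nb(r,q)$ has mass function $\Gamma(r+j)q^r(1-q)^j/(\Gamma(r)j!)$ on $\ZZ^+=\{0,1,\dots\}$, and $d_{TV}(X,Y)=\frac12\sum_j|\pr(X=j)-\pr(Y=j)|$. Forward and backward differences are denoted by $\Delta$ and $\nabla$, with mass functions extended by zero to the negative integers.

\subsection{Basic properties of intruding items}

Put
\[
\rho=\ep Q=(1-pq_0)^T,\qquad
w=\frac{{\rm Var}\,Q}{\rho^2}=\left(1+\frac{p^2q_0(1-q_0)}{(1-pq_0)^2}\right)^T-1 .
\]
Since $\fm{s}{G}=(L)_s\,\ep Q^s$, the mean and variance of $G$ are
\[
\mu=L\rho,\qquad \sigma^2=\mu+\mu^2v,\qquad\text{where } v=w-\frac{1+w}{L}.
\]
For $r>0$ let $Z_r\sim\nb(r,q)$ with $q=r/(r+\mu)$, so that $\ep Z_r=\mu$. The variance can be matched as well exactly when $v>0$. In that case we write $Z=Z_{1/v}$, which is the moment-matched approximation proposed in \cite{ydj}. We also use
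\[
\lambda=\frac\mu\sigma,\qquad \tau=\frac{a^2\mu}{1-\rho},\qquad V=Tq_0(1-q_0).
\]

\begin{definition}
A sequence of parameters $(n,k,p,T)$ is \emph{regular} if $v>0$, $w\to0$, and $\max(q_0,\rho)\le1-\epsilon$ for some fixed $\epsilon>0$.
\end{definition}

\begin{lemma}\label{lem:basic}
Along a regular sequence, $p$, $a$, $v$ and $1/L$ are $O(w)$. Moreover $a^2V=w(1+O(w))$, $\tau\asymp\mu p^2$, $\lambda^2\le\mu$, and
\begin{equation}\label{eq:lambda}
\lambda^{-2}=\frac{1-\rho}{\mu}+w\left(1-\frac1L\right),\qquad\text{so that}\quad\lambda^2\asymp\min(\mu,1/w).
\end{equation}
\end{lemma}
\begin{proof}
Bernoulli's inequality gives $Tpq_0\ge1-\rho\ge\epsilon$ and $w\ge p^2V\ge\epsilon^2p$. From $v>0$ we get $1/L<w$, and clearly $v<w$. Expanding $\log(1+w)$ gives the estimate for $a^2V$. The claims about $\lambda$ follow from $\lambda^{-2}=1/\mu+v$.
\end{proof}

\section{Main results}\label{sec:main}

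\subsection{A finite blocklength bound}

The argument in \cite{ydj} replaces both binomial distributions by Poisson ones before applying the Stein--Chen method. We avoid these replacements by evaluating the Stein operator on $G$ exactly. The result is expressed through
\begin{gather*}
q_*=\frac{q_0(1-p)}{1-pq_0},\qquad \delta=q_0-q_*,\qquad w_1=aT\delta,\qquad w_2=\frac{pT\delta}{1-p},\\
\nu=\mu(1+w)\left(1+\frac{3}{aTq_*}\right),\qquad B=\min\left\{\sqrt{w_2},\;w_2\sqrt{2\nu}\right\}.
\end{gather*}

\begin{theorem}\label{thm:finite}
For all $n,k,p,T$ and every $r>0$,
\begin{multline*}
d_{TV}(G,Z_r)\le\frac{\mu r}{\mu+r}\Bigg\{\left|\frac1r+\frac1L-w_1\right|\\
+\frac B2\left(\frac1r+\frac1L+a|1-2q_0|+a\delta\right)+\frac{a^2w_1\nu}{6(1-p)}\Bigg\}.
\end{multline*}
\end{theorem}
\begin{proof} See Appendix \ref{app:finite}. \end{proof}

Table \ref{tab} evaluates the bound in three examples from \cite{ydj}. We do not claim that it is smaller than the earlier bound for every choice of parameters.

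\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$(n,k,p,T)$ & Bound in \cite{ydj} & $1/r=v$ & $1/r=w_1-1/L$\\
\hline
$(500,10,0.1,100)$ & 1.80 & 0.36 & 0.29\\
$(2500,20,0.05,500)$ & 0.234 & 0.028 & 0.014\\
$(2500,20,0.1,500)$ & $>1$ & 0.54 & 0.36\\
\hline
\end{tabular}
\caption{The bound reported in \cite{ydj} for the negative binomial used there, and the bound of Theorem \ref{thm:finite} (rounded up) for two choices of $r$.}\label{tab}
\end{table}

Along a regular sequence, $w_1$ and $w_2$ are both $w+O(w^2)$, while $\nu=O(\mu)$ and $B=O(w\lambda)$. Taking $1/r=v$ therefore gives
\begin{equation}\label{eq:order}
d_{TV}(G,Z)=O\left(w^2\lambda^2+w^2\lambda^3+w\lambda^2\tau\right),
\end{equation}
which tends to zero whenever $\mu p^2\to0$. If $\mu\ge1$ and $\tau=O(\sqrt w)$, the right side is $O(w^2\lambda^3)$. We show next that this is the true order, unless the third moments happen to agree to leading order.

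\subsection{Asymptotics of the error}

We measure the mismatch in third moments by
\[
\kappa=\frac{\fm3G}{\fm3Z}-1,\qquad \gamma=\frac{\fm3G-\fm3Z}{\sigma^3}.
\]
Let $\xi$ be standard normal with density $\phi$, let $U$ be uniform on $[0,1]$ and independent of $\xi$, and let $H_3(x)=x^3-3x$. The density of $\xi/\sqrt\tau$ modulo one is
\[
\vartheta_\tau(y)=\sum_{\ell\in\ZZ}e^{-2\pi^2\ell^2/\tau}e^{2\pi\ii\ell y}.
\]
Finally, put $x_j=(j-\mu)/\sigma$ and $y_j=a^{-1}\log(L/j)$, with $y_0=0$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Along any regular sequence,
\begin{equation}\label{eq:kappa}
\kappa=w\left(w-p(1-2q_0)-\frac2L\right)+O(w^3),\qquad\gamma=\kappa\lambda^3(1+O(w)).
\end{equation}
\begin{enumerate}
\item[(a)] If $\mu\to\infty$ then, with $\eta=w^2\lambda^3+e^{-2\pi^2/\tau}$,
\begin{equation}\label{eq:tv}
d_{TV}(G,Z)=\frac12\,\ep\left|\frac\gamma6H_3(\xi)+\vartheta_\tau(U)-1\right|+o(\eta).
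\end{equation}
If in addition $\tau$ is bounded, then
\begin{equation}\label{eq:local}
\sum_{j\ge0}\left|\pr(G=j)-\pr(Z=j)-\frac{\phi(x_j)}{\sigma}\left(\frac\gamma6H_3(x_j)+\vartheta_\tau(y_j)-1\right)\right|=o(\eta).
\end{equation}
\item[(b)] If $\mu\to\mu_\infty\in[0,\infty)$ and $\varpi$ is the Poisson mass function with mean $\mu_\infty$, then
\[
d_{TV}(G,Z)=\frac{|\kappa|\mu^3}{12}\sum_{j\ge0}|\nabla^3\varpi(j)|+o(w^2\mu^3).
\]
\end{enumerate}
In particular, $d_{TV}(G,Z)\to0$ if and only if $\mu p^2\to0$.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Write $\Lambda(\tau)=\frac12\ep|\vartheta_\tau(U)-1|$, with $\Lambda(\infty)=1$. The first Fourier coefficient shows that $\Lambda(\tau)\ge\frac12e^{-2\pi^2/\tau}$. By Jensen's inequality, the leading term of \eqref{eq:tv} is at least $\Lambda(\tau)$ and at least $|\gamma|\,\ep|H_3(\xi)|/12$. Hence both parts of the theorem are asymptotic equivalences whenever $|\kappa|\asymp w^2$.

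The role of $\tau$ has a simple explanation. Neighbouring values of $M_0$ give conditional means of $G$ about $a\mu$ apart, and the conditional standard deviation is about $\sqrt{\mu(1-\rho)}$. The ratio of these two lengths is $\sqrt\tau$. When it is large, the mass function of $G$ splits into separate peaks.

\subsection{Comparison with other approximations}

Call a random variable on $\ZZ^+$ unimodal if its mass function is non-decreasing up to some point and non-increasing afterwards. Every negative binomial is unimodal. Set
\[
C_1=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\approx0.126,\qquad C_2=\frac{\log2}{3\sqrt{2\pi}}\approx0.092 .
\]

\begin{theorem}\label{thm:opt}
Consider a regular sequence with $\mu\to\infty$.
\begin{enumerate}
\item[(a)] If $\tau\to\tau_\infty\in(0,\infty]$, then $d_{TV}(G,Z)\to\Lambda(\tau_\infty)$, and every sequence of unimodal $W$ satisfies $\liminf d_{TV}(G,W)\ge\Lambda(\tau_\infty)$.
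\item[(b)] If $|\kappa|\asymp w^2$ and $e^{-2\pi^2/\tau}=o(|\gamma|)$, then
\[
d_{TV}(G,Z)\sim C_1|\gamma|,\qquad \inf_{r',q'}d_{TV}\big(G,\nb(r',q')\big)\sim C_2|\gamma| .
\]
The infimum is attained asymptotically by keeping the dispersion $1/v$ and changing the mean to $\mu-(3-2\log2)\gamma\sigma/6$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:opt}. \end{proof}

\section{Implications for group testing algorithms}\label{sec:impl}

Throughout this section $p=1/k$. We begin with the sparse regime.

\begin{corollary}\label{cor:sparse}
Fix $\theta\in(0,1)$ and $c>0$, and let $k\sim n^\theta$ and $T=\lceil(c/q_0)k\log n\rceil$. Then $\mu\sim n^{1-c}$, $w\sim c(1-e^{-1})k^{-1}\log n$, and
\[
d_{TV}(G,Z)\sim\begin{cases}
1,& c<1-2\theta,\\
\Lambda(1),& c=1-2\theta,\\
C_1\sqrt w,& 1-2\theta<c\le1-\theta,\\
C_1w^2\mu^{3/2},& 1-\theta<c<1,\\
\frac{53}{144e}\,w^2,& c=1,\\
\frac23\,w^2\mu^3,& c>1.
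\end{cases}
\]
\end{corollary}
\begin{proof}
Here $q_0\to e^{-1}$ and $\log\rho=-c\log n+o(1)$, which give $\mu$ and $w$. Both $p$ and $1/L$ are $o(w)$, so the sequence is regular and $\kappa\sim w^2$. Also $\tau\sim n^{1-c-2\theta}$. By \eqref{eq:lambda}, $\lambda^2\sim1/w$ for $c\le1-\theta$, and $\lambda^2\sim\mu$ otherwise. Theorem \ref{thm:opt} gives the first four cases. The last two follow from Theorem \ref{thm:main}(b), since $\sum_j|\nabla^3\varpi(j)|$ equals $53/(12e)$ for $\mu_\infty=1$ and $8$ for $\mu_\infty=0$.
\end{proof}

The value $\Lambda(1)\approx1.7\times10^{-9}$ is very small. This helps to explain why the oscillation does not appear in the simulations of \cite{ydj}, where $\tau$ is of order one or less.

\begin{remark}
The negative binomial in \cite[Theorem 3.8]{ydj} has mean $Le^{-Tpq_0}$ and $1/r=e^{Tp^2q_0}-1$. In the third case of Corollary \ref{cor:sparse} its mean is $\mu+o(\sigma)$, but its variance is asymptotic to $\sigma^2e/(e-1)$. By the local limit theorem \eqref{eq:llt} below, its distance from $Z$, and hence from $G$, tends to the distance between $N(0,1)$ and $N(0,e/(e-1))$. This is about $0.11$, so a change of parameters is needed to obtain convergence.
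\end{remark}

In the linear regime $k\sim\beta n$, $T\sim cn$, we have $nw\to w_\infty=c(e-1)/(e\beta)^2$ and $\rho\to\rho_\infty=e^{-c/(e\beta)}$. If $w_\infty>1/(1-\beta)$ then the sequence is regular and $\tau\asymp1/n$. Theorem \ref{thm:main} then shows that $\sqrt n\,d_{TV}(G,Z)$ converges to
\[
C_1w_\infty\left|w_\infty-\frac{1-2/e}{\beta}-\frac{2}{1-\beta}\right|\left(w_\infty+\frac{1-\rho_\infty}{(1-\beta)\rho_\infty}\right)^{-3/2}.
\]

Finally, consider the algorithm of \cite{aldridge} with $T_1$ Bernoulli tests followed by at most $T_2$ individual tests. It fails when $G>T_2-k$. In \cite{ydj} this probability is replaced by a negative binomial tail without an error estimate. We can supply one for the first stage length used there.

\begin{corollary}
Let $k\sim n^\theta$ with $\theta\in(0,1)$, and $T_1=\lceil ek\log(L/(ek))\rceil$. Then $w\sim(1-e^{-1})k^{-1}\log(n/k)$ and $d_{TV}(G,Z)\sim C_1\sqrt w$. Uniformly in $T_2$, with $x=(T_2-k-\mu)/\sigma$,
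\[
\pr(G>T_2-k)=\pr(Z>T_2-k)+\frac{\sqrt w}6(x^2-1)\phi(x)+o(\sqrt w).
\]
\end{corollary}
\begin{proof}
The sequence is regular, with $\mu\sim ek$, $\mu w\to\infty$, $\tau\sim e/k$ and $\gamma\sim\sqrt w$. Apply Theorem \ref{thm:opt}(b), and sum \eqref{eq:local} over $j>T_2-k$ using $\int_x^\infty H_3\phi=(x^2-1)\phi(x)$.
\end{proof}

For fixed $x>1$ the negative binomial thus underestimates the failure probability. In this setting the bound of Theorem \ref{thm:finite} for $Z$ is asymptotic to $\sqrt w/2$, which is less than four times the true distance.

\section{Conclusion}\label{sec:conc}

Along regular sequences, the negative binomial approximation to the number of intruding items is valid exactly when $p^2\,\ep G\to0$. Its error is described by a third moment term and a theta function. For underdispersed $G$, or when $w$ does not tend to zero, we have proved only the upper bound of Theorem \ref{thm:finite}, and the exact error remains open.

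\appendix

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\paragraph{An exact identity.}
Fix $A\subseteq\ZZ^+$, and let $f$ solve the Stein equation \cite{bp}
\[
\II(j\in A)-\pr(Z_r\in A)=(1-q)(r+j)f(j+1)-jf(j).
\]
By \cite[Theorem 2.10]{bx}, $|\Delta f(j)|\le1/j$ for $j\ge1$, so $h(j)=j\Delta f(j)$ satisfies $|h|\le1$. Since $(1-q)r=q\mu$, the right side of the Stein equation is $h(j)-q(j-\mu)f(j+1)$.

For real $x\ge0$ let $X_x\sim\bin(L,e^{-ax})$, and define
\[
F(x)=\ep f(X_x+1),\qquad S(x)=\ep h(X_x).
\]
Then $|S|\le1$. The standard binomial identities give
\[
F'(x)=-aS(x),\qquad \ep\big[(X_x-Le^{-ax})f(X_x+1)\big]=(1-e^{-ax})S(x).
\]
Let $Y_t\sim\bin(T,t)$, $Y_t'\sim\bin(T-1,t)$ and $g(t)=\ep S(Y_t)$. Weighting the law of $M_0$ by $Q/\rho$ turns it into the law of $Y_{q_*}$. Splitting $G-\mu=(G-LQ)+(LQ-\mu)$ therefore gives
\[
\ep[(G-\mu)f(G+1)]=g(q_0)-\rho g(q_*)+\mu\big(\ep F(Y_{q_*})-\ep F(Y_{q_0})\big).
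\]
Now $\frac d{dt}\ep F(Y_t)=T\,\ep\Delta F(Y'_t)=-aT\,\ep S(Y'_t+U)$, with $U$ uniform and independent of $Y_t'$. Using $1-q=q\mu/r$ and $\rho=\mu/L$, we obtain
\begin{equation}\label{eq:identity}
\pr(G\in A)-\pr(Z_r\in A)=q\mu\left\{\frac{g(q_0)}r+\frac{g(q_*)}L-aT\int_{q_*}^{q_0}\ep S(Y'_t+U)\,dt\right\}.
\end{equation}

\paragraph{Two estimates.}
Let $t\in[q_*,q_0]$. We have $(1-pq_*)^T=\ep Q^2/\rho=\rho(1+w)$ and
\[
\ep\frac{(1-p)^{Y_t'}}{Y_t'+1}\le\frac{(1-pt)^T}{Tt(1-p)}.
\]
Hence the function $R(m)=L(1-p)^m\big(1+\frac3{a(m+1)}\big)$ satisfies
\begin{equation}\label{eq:Rm}
\ep R(Y_t')\le\frac\nu{1-p}.
\end{equation}
We also use the inequality $(1-e^{-z})^{-1}\le1+1/z$ for $z>0$.

The first estimate is
\begin{equation}\label{eq:gprime}
\delta|g'(t)|\le B.
\end{equation}
Indeed $g'(t)=\ep[S(Y_t)(Y_t-Tt)]/(t(1-t))$, so $|g'(t)|^2\le T/(q_*(1-q_0))=w_2/\delta^2$. Alternatively, $g'(t)=T\,\ep\Delta S(Y'_t)$. Apply Pinsker's inequality to $X_m$ and $X_{m+1}$, and bound the relative entropy of each Bernoulli trial by its $\chi^2$ divergence. This gives
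\[
|\Delta S(m)|^2\le\frac{2Lp^2(1-p)^m}{(1-p)(1-(1-p)^{m+1})}\le\frac{2p^2R(m)}{1-p}.
\]
By \eqref{eq:Rm}, $\delta|g'(t)|\le w_2\sqrt{2\nu}$, which completes the proof of \eqref{eq:gprime}.

The second estimate concerns the trapezium rule. Let $l$ be the log-likelihood of $X_x$ as a function of $x>0$. Then $l''\le0$ and $\ep(l')^2=-\ep l''=a^2L/(e^{ax}-1)$. Thus
\[
|S''(x)|\le\ep|(l')^2+l''|\le2a^2Le^{-ax}\left(1+\frac1{ax}\right).
\]
Since $y/(m+y)\le1/(m+1)$ for $0<y\le1$, every $m\in\ZZ^+$ satisfies
\begin{equation}\label{eq:trap}
\left|\ep S(m+U)-\frac{S(m)+S(m+1)}2\right|\le\int_0^1\frac{y(1-y)}2|S''(m+y)|\,dy\le\frac{a^2R(m)}6 .
\end{equation}

\paragraph{Completing the proof.}
Since $g(t)=\ep S(Y_t')+tg'(t)/T$,
\[
\tfrac12\,\ep[S(Y_t')+S(Y_t'+1)]=g(t)+(\tfrac12-t)g'(t)/T.
\]
Let $\bar g$ be the average of $g$ over $[q_*,q_0]$. By \eqref{eq:Rm} and \eqref{eq:trap}, the expression in braces in \eqref{eq:identity} differs by at most $a^2w_1\nu/(6(1-p))$ from
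\[
\left(\frac1r+\frac1L-w_1\right)\bar g+\frac{g(q_0)-\bar g}r+\frac{g(q_*)-\bar g}L-a\int_{q_*}^{q_0}(\tfrac12-t)g'(t)\,dt .
\]
Here $|\bar g|\le1$. By \eqref{eq:gprime}, both $g(q_0)$ and $g(q_*)$ are within $B/2$ of $\bar g$, and the integral is at most $B(|1-2q_0|+\delta)/2$ in modulus. As $q\mu=\mu r/(\mu+r)$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We extend the falling moments of $G$ and $Z$ to complex arguments, compare them there, and recover the mass functions by Mellin inversion. Throughout, $r=1/v$ and $q=r/(r+\mu)$, so that $q\mu=\lambda^2$ and $q(j-\mu)=\lambda x_j$. We work far enough along the sequence and use Lemma \ref{lem:basic} freely. Constants $C,c_0>0$ may change from line to line. They depend only on $\epsilon$, and on the bound for $\mu$ or $\tau$ when one is assumed.

\subsection{Falling moments at complex arguments}

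Let $\cQ(s)=\ep Q^s=(1-q_0+q_0e^{-as})^T$, and define
\[
\cG(s)=\frac{L!\,\cQ(s)}{\Gamma(L+1-s)},\qquad \cZ(s)=\frac{\Gamma(r+s)}{\Gamma(r)}\left(\frac\mu r\right)^s.
\]
At non-negative integers these are the falling moments of $G$ and $Z$. Consequently
\[
\cR(s)=\cG(s)-\cZ(s)\left(1+\frac\kappa6(s)_3\right)
\]
vanishes at $s=0,1,2,3$. Put $\cE(s)=w^3(1+|s|)^4+w^4(1+|s|)^6$.

\begin{lemma}\label{lem:transform}
The estimates \eqref{eq:kappa} hold. For real $b=O(w^{-1/2})$, both $\cG(b)$ and $\cZ(b)$ are positive and $O(\mu^b)$. For $\Re s>-r$,
\[
|\cR|\le C\cE\,(|\cG|+|\cZ|),\qquad\text{and}\qquad|\cR-\cG|\le C\cE|\cZ|\quad\text{if }|s|\ge\pi/a .
\]
\end{lemma}
\begin{proof}
Choose $c_0$ so that the disc $|s|\le c_0/w$ lies inside $|s|\le\frac14\min(L,r,1/a)$. On this disc the $m$th derivative of $\log\cQ$ is $O(a^mV)$ for $m=2,3,4$, and the digamma function $\psi$ satisfies $\psi^{(m-1)}(z)=O(|z|^{1-m})$ at $z=L+1-s$ and $z=r+s$. So the $m$th derivatives of $\log\cG$ and $\log\cZ$ are $O(w^{m-1})$. Both logarithms agree with $s\log\mu$ at $s=0$ and $s=1$, so the case $m=2$ gives the bound at real $b$.

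The function $D=\log\cG-\log\cZ$ vanishes at $0,1,2$ and has fourth derivative $O(w^3)$. By Taylor's theorem,
\[
D(s)=\tfrac16D'''(0)(s)_3+O\big(w^3(1+|s|)^4\big)
\]
on the disc, where
\begin{align*}
D'''(0)&=\psi''(L+1)-\psi''(r)-a^3V(1-2q_0)\\
&=v^2-L^{-2}-pw(1-2q_0)+O(w^3).
\end{align*}
We have $\kappa=e^{D(3)}-1=D'''(0)+O(w^3)$, $v=w-1/L+O(w^2)$ and $\fm3Z=\mu^3(1+v)(1+2v)$. These give \eqref{eq:kappa}, and in particular $\kappa=O(w^2)$.

On the disc, $|D|\le Cw^2(1+|s|)^3$, and the bound on $\cR$ follows from $|e^D-1-D|\le|D|^2\max(1,|e^D|)$. If $|s|$ is at least a constant multiple of $1/w$, then $1+|\kappa(s)_3|\le Cw^3|s|^4$. This gives the remaining claims.
\end{proof}

\subsection{Inversion}

Let $K_j(s)=\Gamma(j-s)/j!$. For $\Re s<j$, integrating $e^{-x}x^j/j!$ against $x^{-s-1}dx$ over $(0,\infty)$ gives $K_j(s)$. Integrating $\binom Ljx^j(1-x)^{L-j}$ in the same way over $(0,1)$ gives $K_j(s)L!/\Gamma(L+1-s)$, which is $O(|\Im s|^{-2})$ if $j<L$. Recall that $Z$ is mixed Poisson, and that its gamma mixing variable has $s$th moment $\cZ(s)$. Mellin inversion and Fubini's theorem now give, for $0\le j<L$ and $-r<b<j$,
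\[
\pr(G=j)=\frac1{2\pi}\int_{\mathbb R}(K_j\cG)(b+\ii t)\,dt,\qquad
\pr(Z=j)=\frac1{2\pi}\int_{\mathbb R}(K_j\cZ)(b+\ii t)\,dt .
\]

Regard $\pr(Z=j)$ as a function of $\zeta=\mu/r$ with $r$ fixed. Applying $\zeta^3\partial_\zeta^3$ multiplies the second integrand by $(s)_3$. We can also differentiate the generating function $(1+\zeta(1-z))^{-r}$, or the mass function itself. With $Z^+\sim\nb(r+3,q)$, these give
\begin{equation}\label{eq:third}
\zeta^3\partial_\zeta^3\pr(Z=j)=-\fm3Z\,\nabla^3\pr(Z^+=j)=\pr(Z=j)\,\Pi(x_j),
\end{equation}
where
\[
\Pi(x)=\lambda^3H_3(x)-(2-q)\lambda^2(3x^2-2)+2(3-3q+q^2)\lambda x .
\]
For the last form we used that $\zeta^m\partial_\zeta^m\log\pr(Z=j)$ equals, for $m=1,2,3$ respectively,
\begin{equation}\label{eq:scores}
\lambda x_j,\qquad-\lambda^2-(2-q)\lambda x_j,\qquad2(2-q)\lambda^2+2(3-3q+q^2)\lambda x_j .
\end{equation}
Define
\[
e_j=\pr(G=j)-\pr(Z=j)\left(1+\frac\kappa6\Pi(x_j)\right).
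\]
For $j<L$ we have shown that
\begin{equation}\label{eq:ej}
e_j=\frac1{2\pi}\int_{\mathbb R}(K_j\cR)(b+\ii t)\,dt .
\end{equation}
The zeros of $\cR$ cancel the poles of $K_j$ to the left of $4$, and the integrand decays uniformly in vertical strips. So \eqref{eq:ej} holds for all $-r<b<\max(j,4)$.

\subsection{Bounds on vertical lines}

Let $j\le j_0=\lfloor(1-\epsilon/2)L\rfloor$, and put $N=j+\mu+1$ and $\lambda_j=\min(N,1/w)^{1/2}$. Take an admissible $b=O(\lambda_j)$ that is not a pole of $K_j$. Define
\[
I_j=\frac1{2\pi}\int_{|t|>\pi/a}(K_j\cG)(b+\ii t)\,dt,
\]
which is the part of $\pr(G=j)$ that will produce the oscillation.

\begin{lemma}\label{lem:vertical}
For $1\le m\le60$,
\[
|e_j-I_j|\le Cw^3\lambda_j^5\,|K_j(b)|\mu^b,\qquad |I_j|\le Cw^{-1/2}(a^2N)^m|K_j(b)|\mu^b .
\]
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:product}
(K_j\cG)(s)=\frac{L!}{j!}\,\cQ(s)\prod_{i=j}^L(i-s)^{-1}.
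\end{equation}
Moving from $b$ to $b+\ii t$ multiplies the modulus of the $i$th factor by $(1+t^2/(i-b)^2)^{-1/2}$. There are at least $J=\lceil\epsilon N/8\rceil+120$ factors, and the first $J$ have $|i-b|\le CN$. By Bernoulli's inequality their combined effect is at most
\[
\big(1+t^2/(CN)^2\big)^{-J/2}\le C'(1+t^2/N)^{-60}.
\]
Next, $|\cQ(b+\ii t)|/\cQ(b)$ is the modulus at $at$ of the characteristic function of a tilted binomial. Its variance is at least $V/2$, since $ab\to0$, so this ratio is at most $e^{-V\sin^2(at/2)}$. Hence
\begin{equation}\label{eq:decay}
|(K_j\cG)(b+\ii t)|\le C|K_j(b)|\mu^b(1+t^2/N)^{-60}e^{-V\sin^2(at/2)}.
\end{equation}
The formula $|\Gamma(x+\ii t)/\Gamma(x)|^2=\prod_{i\ge0}(1+t^2/(x+i)^2)^{-1}$ gives in the same way
\[
|(K_j\cZ)(b+\ii t)|\le C|K_j(b)|\mu^b(1+t^2/N)^{-60}(1+vt^2)^{-60}.
\]
Now $w\le v+2/L\le v+6/N$ and $a^2V\asymp w$. So both right sides are at most $C|K_j(b)|\mu^b(1+t^2/\lambda_j^2)^{-60}$, the first for $|t|\le\pi/a$ and the second for all $t$. Integrating $\cE$ against this last factor gives $O(w^3\lambda_j^5+w^4\lambda_j^7)=O(w^3\lambda_j^5)$. The first claim follows from \eqref{eq:ej} and Lemma \ref{lem:transform}.

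For the second claim, split the integral into periods centred at $2\pi\ell/a$ with $\ell\ne0$. On the $\ell$th period $(1+t^2/N)^{-60}\le(a^2N/\ell^2)^m$, and the exponential in \eqref{eq:decay} has integral $O(w^{-1/2})$.
\end{proof}

\subsection{Tails and a local limit theorem}

Let $W$ be $G$ or $Z$, and let $s=O(w^{-1/2})$ be a positive integer. Conditioning on the mixing variable shows that $\ep[W!/(W+s)!]$ is at most $\cG(-s)$ or $\cZ(-s)$ respectively. By Markov's inequality and Lemma \ref{lem:transform},
\begin{equation}\label{eq:markov}
\pr(W\ge j)\le\frac{C\mu^s}{(j)_s}\quad(j\ge s),\qquad \pr(W\le j)\le C\left(\frac{j+s}\mu\right)^s .
\end{equation}
Take $s=\lceil w^{-1/2}\rceil$. Since $s^2=O(L)$ and $\mu/j_0$ stays away from one,
\[
\pr(W>j_0)\le C\min(1,\mu)^8e^{-c_0/\sqrt w}.
\]
Also $\ep(qZ)^6\le C(1+\lambda^2)^6$, so $\ep\Pi(x_Z)^2\le Cw^{-6}$. The Cauchy--Schwarz inequality now gives
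\begin{equation}\label{eq:far}
\sum_{j>j_0}|e_j|=O\big(w^3\min(1,\mu)^4\big).
\end{equation}

If $\mu\to\infty$ then $\lambda\to\infty$. Uniformly for bounded $x_j$,
\[
\frac{\pr(Z=j+1)}{\pr(Z=j)}=1-\frac{\lambda x_j+1}{j+1}=1-\frac{x_j+o(1)}\sigma .
\]
Multiplying these ratios, and normalising by Chebyshev's inequality, gives $\sigma\pr(Z=j)=\phi(x_j)+o(1)$ uniformly for bounded $x_j$. The standardised fourth moment of $Z$ is $3+(6-6q+q^2)/\lambda^2$, which is bounded. Therefore
\begin{equation}\label{eq:llt}
\sum_{j\ge0}(1+|x_j|^3)\left|\pr(Z=j)-\phi(x_j)/\sigma\right|\to0 .
\end{equation}
This argument applies to any negative binomials whose mean divided by standard deviation diverges. By \eqref{eq:kappa} and the form of $\Pi$, it follows that
\begin{equation}\label{eq:hermite}
\sum_{j\ge0}\left|\kappa\,\pr(Z=j)\Pi(x_j)-\gamma\,\phi(x_j)H_3(x_j)/\sigma\right|=o(w^2\lambda^3).
\end{equation}

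\subsection{Completing the proof}

By passing to subsequences, it suffices to treat four cases.

\paragraph{Case 1: $\mu$ converges.}
Take $b=7/2$, so that $|K_j(b)|\le C(j+1)^{-9/2}$. Here $\lambda_j^2\le N\le C(j+1)$. Lemma \ref{lem:vertical} with $m=2$, together with \eqref{eq:far}, gives $\sum_j|e_j|=O(w^3\mu^{7/2})$. The law of $Z^+$ converges in total variation to $\varpi$, so part (b) follows from \eqref{eq:third}.

\paragraph{Case 2: $\mu\to\infty$ and $\tau\le w^{1/20}$.}
For $j\ge\mu$ take $b=\lambda$. Since $\lambda^2\le j$, we have $K_j(\lambda)\le Cj^{-1-\lambda}$. For $j<\mu$ take $b=-\lambda$, so that $K_j(-\lambda)\le(j+\lambda)^{\lambda-1}$. Comparison with integrals gives
\[
\sum_j\max(1,j/\mu)^{60}K_j(b)\mu^b\le C/\lambda .
\]
Moreover $\lambda_j^2\le C\lambda^2\max(1,j/\mu)$ and $a^2N\le C\tau\max(1,j/\mu)$. Lemma \ref{lem:vertical} with $m=60$ and \eqref{eq:far} therefore give
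\[
\sum_j|e_j|=O\big(w^3\lambda^4+w^{-1/2}\tau^{60}\big)=o(w^2\lambda^3).
\]
In this case $\sup|\vartheta_\tau-1|=o(w^2\lambda^3)$ as well. So \eqref{eq:local} follows from \eqref{eq:hermite}, and \eqref{eq:tv} follows by convergence of Riemann sums.

\paragraph{Case 3: $w^{1/20}\le\tau\le C$.}
Now $\mu\ge c_0w^{-1.95}$, so $w\lambda^2=1+O(w^{0.95})$ and $\eta\asymp\sqrt w+e^{-2\pi^2/\tau}$. Let $x_*=4\log(1/w)$. By \eqref{eq:markov} with $s=\lceil\lambda\rceil$, the set $\{j:|x_j|>x_*\}$ has probability $O(e^{-x_*/2})=O(w^2)$ under both $G$ and $Z$. Its contribution to \eqref{eq:local} is thus $o(\eta)$.

For $|x_j|\le x_*$ we have $j=\mu(1+O(w^{0.45}))$ and $j\le j_0$. Take $b=0$. By Lemma \ref{lem:vertical}, the sum of $|e_j-I_j|$ over these $j$ is $O(x_*w^3\lambda^4)=o(\eta)$. It remains to evaluate $I_j$.

By \eqref{eq:product} and the periodicity of $\cQ$,
\[
I_j=\frac1{2\pi j}\sum_{\ell\ne0}\int_{-\pi/a}^{\pi/a}\cQ(\ii u)\prod_{i=j}^L\left(1-\frac{\ii t}i\right)^{-1}du,\qquad t=\frac{2\pi\ell}a+u .
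\]
By \eqref{eq:decay}, restricting to $|\ell|\le w^{-0.05}$ and $|u|\le w^{-0.55}$ changes $I_j$ by $O(w^2/\mu)$. In the restricted range $t=(2\pi\ell/a)(1+O(w^{0.45}))$, and the logarithm of the product is
\[
\ii t\sum_{i=j}^L\frac1i-\frac{t^2}2\sum_{i=j}^L\frac1{i^2}+O\left(\frac{|t|^3}{j^2}\right).
\]
The two sums equal $ay_j+O(1/\mu)$ and $(a^2/\tau)(1+O(w^{0.45}))$. We also have $\ell^2/\tau\le w^{-0.15}$, $|t|/\mu=O(w^{0.9})$ and $|t|^3/j^2=O(w^{0.75})$. So this logarithm equals
\[
2\pi\ii\ell y_j-\frac{2\pi^2\ell^2}\tau+\ii u\log\frac Lj+O(w^{0.3}).
\]
Taylor's theorem gives
\[
\log\cQ(\ii u)=\ii u\log\rho-\tfrac12a^2Vu^2+O(w|u|+w^2|u|^3).
\]
Here $a^2V=\lambda^{-2}(1+O(w^{0.95}))$ and $\log(L\rho/j)=-x_j/\lambda+O(wx_*^2)$. The integrand is therefore
\[
\exp\left(2\pi\ii\ell y_j-\frac{2\pi^2\ell^2}\tau-\frac{\ii ux_j}\lambda-\frac{u^2}{2\lambda^2}\right)\big(1+O(w^{0.3})\big).
\]
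Since $\tau$ is bounded, $\sum_{\ell\ne0}e^{-2\pi^2\ell^2/\tau}\le Ce^{-2\pi^2/\tau}$. Integrating over $u$ and summing over $\ell$, we find
\[
\sigma I_j=\phi(x_j)\big(\vartheta_\tau(y_j)-1\big)+O\big(w^{0.3}e^{-2\pi^2/\tau}+w^2\big).
\]
There are $O(x_*\sigma)$ values of $j$, so the total error is $o(\eta)$. With \eqref{eq:hermite}, this proves \eqref{eq:local}.

To deduce \eqref{eq:tv}, note that for bounded $x_j$ one period of $y_j$ contains $(1+o(1))a\mu\to\infty$ asymptotically equally spaced points. Across that period $x_j$ changes by $O(a\lambda)\to0$. So, under the weights $\phi(x_j)/\sigma$, the pair $(x_j,y_j\bmod1)$ converges weakly to $(\xi,U)$. The functions $\eta^{-1}|\gamma H_3(x)/6+\vartheta_\tau(y)-1|$ are equicontinuous on compact sets and bounded by $C(1+|x|^3)$. Hence \eqref{eq:tv} follows.

\paragraph{Case 4: $\tau\to\infty$.}
Here $\eta\to1$ and $\gamma\to0$, and the leading term of \eqref{eq:tv} tends to one. So does $d_{TV}(G,Z)$, by the lower bound in Theorem \ref{thm:opt}(a), whose proof does not use the present theorem.

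\medskip
Finally, $w^2\lambda^3=O(\sqrt w)$ always, and $\Lambda(\tau)\ge\frac12e^{-2\pi^2/\tau}$. Parts (a) and (b), applied along subsequences, therefore show that $d_{TV}(G,Z)\to0$ if and only if $\tau\to0$. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\paragraph{Part (a).}
Since $w\to0$, we have $Q/\rho\to1$ in probability. The central limit theorem, applied conditionally on $M_0$, shows that
\[
\sqrt\tau\,(y_G-M_0)=-\sqrt{\frac\mu{1-\rho}}\,\log\frac G{LQ}
\]
converges in law to $\xi$; the event $G=0$ has vanishing probability. Thus $y_G$ modulo one converges in law to $\xi/\sqrt{\tau_\infty}$ modulo one.

Fix $\alpha\in(0,1)$ and $x_*>0$. For integer $m$, consider those blocks $\{j\ge1:|y_j-m|\le\alpha/2\}$ that meet the window $|x_j|\le x_*$. Each is an interval of $(\alpha+o(1))a\mu$ integers, consecutive blocks start $(1+o(1))a\mu$ apart, and $a\mu\to\infty$. Let $j^*$ be a mode of $W$. Discard the blocks with $|m-y_{j^*}|\le3$, or none if $j^*=0$, and let $A$ be the union of the rest.

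To a retained block on the right of $j^*$, assign the interval that runs from the start of the preceding block to just before its own start. Do the symmetric thing on the left. By unimodality, each point of an assigned interval has at least as much $W$-mass as each point of its block. The assigned intervals are disjoint, so $\pr(W\in A)\le\alpha+o(1)$.

The discarded blocks have $G$-probability $o(1)$, because $y_G-M_0$ is tight and $\max_m\pr(M_0=m)=O(V^{-1/2})\to0$. The complement of the window has $G$-probability at most $x_*^{-2}$. Letting $x_*\to\infty$ after taking the limit gives
\[
\liminf d_{TV}(G,W)\ge\pr\big({\rm dist}(\xi/\sqrt{\tau_\infty},\ZZ)\le\alpha/2\big)-\alpha .
\]
If $\tau_\infty=\infty$, let $\alpha\to0$. Otherwise, Jacobi's triple product shows that $\vartheta_{\tau_\infty}(y)$ is an increasing function of $\cos2\pi y$. So $\{\vartheta_{\tau_\infty}>1\}$ is an arc centred at zero, and taking $\alpha$ to be its length gives $\Lambda(\tau_\infty)$.

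The limit of $d_{TV}(G,Z)$ follows from this lower bound when $\tau_\infty=\infty$, and from \eqref{eq:tv} otherwise.

\paragraph{Part (b).}
The hypotheses imply $\tau\to0$, so \eqref{eq:local} becomes
\begin{equation}\label{eq:pure}
\sum_j\left|\pr(G=j)-\pr(Z=j)-\frac{\gamma\phi(x_j)H_3(x_j)}{6\sigma}\right|=o(|\gamma|).
\end{equation}
Since $\ep|H_3(\xi)|=\int|\phi'''|=12C_1$, the first claim follows.

Put $P_*(x)=x^3-(2\log2)x$. The function ${\rm sgn}\,P_*(\xi)$ is odd, so it is orthogonal to $1$ and $\xi^2$. It is also orthogonal to $\xi$, as the substitution $u=x^2/2$ shows, because $\log2$ is the median of the standard exponential distribution. The same substitution gives $\ep|P_*(\xi)|=4\log2/\sqrt{2\pi}$. Hence every polynomial $P$ of degree at most two satisfies
\begin{equation}\label{eq:dual}
\tfrac12\,\ep\left|\tfrac16H_3(\xi)-P(\xi)\right|\ge\tfrac1{12}\ep|P_*(\xi)|=C_2,
\end{equation}
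with equality for $P(x)=(2\log2-3)x/6$.

For the upper bound, keep $r$ fixed and multiply $\zeta=\mu/r$ by $1+(2\log2-3)\gamma/(6\lambda)$. By \eqref{eq:scores}, the $\ell^1$ norm of $\zeta^2\partial_\zeta^2\pr(Z=\cdot)$ is $O(\lambda^2)$ throughout this change. So the mass function changes by $\gamma P(x_j)\pr(Z=j)$, with $P$ the extremal polynomial, up to an $\ell^1$ error of $O(\gamma^2)$. By \eqref{eq:llt} and \eqref{eq:pure}, the distance from $G$ is then $(C_2+o(1))|\gamma|$.

For the lower bound, let $Z'\sim\nb(r',q')$ satisfy $d_{TV}(G,Z')=O(|\gamma|)$, and put $f(j)=\log(\pr(Z'=j)/\pr(Z=j))$. Then
\[
\Delta^2f(j)=\log\left(1+\frac{r-r'}{(r'+j)(r+j+1)}\right).
\]
The fraction has modulus at most $1/j$. Since $\sigma=o(\mu)$, it varies only by a factor $1+o(1)$ over any bounded range of $x_j$, whatever the value of $r'$. Interpolating at three consecutive integers next to $\mu$ thus gives a polynomial $\tilde P$ of degree at most two with
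\[
f(j)=\tilde P(x_j)+o(\|\tilde P\|)
\]
uniformly for bounded $x_j$. Here $\|\tilde P\|$ is the largest modulus of a coefficient.

It follows from \eqref{eq:llt} that
\[
2d_{TV}(Z,Z')=\sum_j\pr(Z=j)|e^{f(j)}-1|\ge c_0\min(1,\|\tilde P\|).
\]
The left side is $O(|\gamma|)$ and $\gamma\to0$, so $\|\tilde P\|=O(|\gamma|)$. Every subsequence therefore has a further subsequence along which $\tilde P/\gamma$ converges to some polynomial $P$. Along it, $(e^{f(j)}-1)/\gamma=P(x_j)+o(1)$ for bounded $x_j$. Restrict the sum defining $d_{TV}(G,Z')$ to $|x_j|\le x_*$, use \eqref{eq:llt} and \eqref{eq:pure}, and let $x_*\to\infty$. By \eqref{eq:dual}, we obtain $\liminf d_{TV}(G,Z')/|\gamma|\ge C_2$. \qed

\end{document}
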